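# A POLYNOMIAL BOUND ON THE EXPECTED NUMBER OF RANDOM-EDGE STEPS IN PHASE I, AND IN PART OF PHASE II, FOR LINEAR PROGRAMS WITH MANY SYMMETRIC RANDOM COLUMNS

Claude

*Autonomous unpublished manuscript*

## Abstract

*We study the program* $\min\sum c_j\lambda_j$ *subject to* $\sum P_j\lambda_j=0$, $\sum\lambda_j=1$, $\lambda\ge0$, *with $n$ independent random columns and $P_j\in\mathbb R^m$. The Random-Edge rule brings in a column chosen uniformly among those of negative reduced cost. Assume $n\ge Cm^5\log n$ for an absolute constant $C$. If each $P_j$ is distributed like $-P_j$, then Random-Edge completes Phase I with*

$$\mathbb E\,\mathrm{ITER}=O(m^3\log n).$$

*The distributions are otherwise arbitrary, and the program may be degenerate.*

*If the columns are symmetric about a point of the objective axis, the same bound holds for Phase II down to that point, from every starting basis. It also holds for both phases of a program without a convexity constraint whose columns have symmetric densities. Next suppose that $(P_j,c_j)$ is distributed like $(-P_j,c_j)$ and that only columns cheaper than the current value are priced. Then, with high probability over the data, $O(m^5\log^2n)$ expected steps leave only $O(m^5\log n)$ such columns. For uniform distributions on symmetric convex sets, and with more columns, a polynomial bound also holds when the choice is weighted by a fixed power of the reduced cost.*

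*The deterministic most negative reduced cost rule is not covered, nor in general are the last steps to an exact optimum.*

## The Approach

Dantzig [8] estimated that the simplex method needs $O(m\log n)$ steps on random columns with a convexity constraint. He supposed that at each step the origin is uniformly placed in the simplex that covers it. The difficulty with that supposition is that the algorithm selects its own simplices. It might settle among nearly degenerate ones and make very little progress per step.

The later polynomial bounds avoid this difficulty by using parametric rules, for which one can decide whether a basis is visited without following the path. This is so in the work of Borgwardt [7], Adler and Megiddo [3], Adler, Karp and Shamir [2], and Todd [18]. It is also so in smoothed analysis [17, 5] and in the analysis of bound perturbations [4]. The bounds of Smale [16], Blair [6] and [1] apply when the columns are numerous, but they are not polynomial in $m$.

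Random-Edge is not parametric. It takes $O(\log^2n)$ steps when $m=1$ [12] and quadratically many on Klee–Minty cubes [11]. In the worst case it needs $\Omega(\log^{m+1}n)$ steps for fixed $m$ [15], and superpolynomially many when $m$ grows [10]. To my knowledge, no bound polynomial in $m$ has been published for it in a model with independent random columns.

The argument below makes no estimate of the length of a step. Fix a target value $\tau$. Extend each edge until its objective value is $\tau$, and count the variables that are negative there. Call this count the *index* of the edge. There are three steps.

1. If a column gives an edge leading into a basis, its mirror image gives an edge leading out, and the index of that edge is smaller.
2. In a large symmetric sample this comparison remains true on average at every basis, although the mirror images themselves need not be present.
3. The comparison forces a weighted sum of squares of the edge probabilities to decrease geometrically. There are at most $n^{m+2}$ edges, so probability must leave the system at a polynomial rate.

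The results fall short of Dantzig's full question. They need about $m^5\log m$ columns, and they use randomized pricing. Below the center of the distribution, Phase II uses a restricted list of columns and stops near the optimum.

## Geometry of an Edge and Its Mirror Image

To include artificial columns we use the general form

$$\min\ c\lambda,\qquad A\lambda=b,\qquad\lambda\ge0,$$

with $d=m+1\ge2$ equations and $n$ columns in all. A convexity constraint corresponds to $A_j=(P_j,1)$ and $b=(0,1)$. Logarithms are natural.

For a feasible basis $B$ write

$$\lambda=A_B^{-1}b\ge0,\qquad z=c_B\lambda,\qquad y_j=A_B^{-1}A_j,\qquad\delta_j=c_j-c_By_j .$$

Column $j$ is *eligible* if $\delta_j<0$.

Ties in the ratio test are broken by the usual lexicographic perturbation of $b$. The perturbed program is nondegenerate, and its feasible bases are feasible for the original program. No basis repeats, so every run has at most $n^d$ steps. The symbols $\lambda$ and $z$ always refer to the unperturbed $b$. The value $z$ never increases.

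Let $B$ be feasible for the perturbed program, and let $\delta_j\ne0$. The perturbed solutions supported on $E=B\cup\{j\}$ form a segment or a ray with $B$ at one end. We call $E$ an *edge*. It leads out of $B$ if $\delta_j<0$ and into $B$ if $\delta_j>0$. In particular, each nonbasic column accounts for at most one edge into $B$.

Let $M_E$ be the square matrix whose columns are $(A_i,c_i)$, $i\in E$. Then

$$|\det M_E|=|\delta_j|\,|\det A_B|. \tag{1}$$

Fix $\tau$, and define the index $I(E)$ to be the number of negative entries of

$$\beta=M_E^{-1}(b,\tau).$$

This number is the same at both ends of the edge. If $g=z-\tau>0$ at $B$, then

$$\beta_j=-g/\delta_j,\qquad\beta_i=\lambda_i+g\,y_{ij}/\delta_j\quad(i\in B). \tag{2}$$

An edge leading out of $B$ has $\beta_j>0$, so its index lies between $0$ and $d$. We also use (2) to define the index for any feasible basis and any further column with $\delta\ne0$, whether or not that column belongs to the program.

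Call two columns $(A_j,c_j)$ and $(A_j',c_j')$ *mirror images at level $\tau$* if

$$A_j+A_j'=ab,\qquad c_j+c_j'=a\tau-s\qquad\text{for some }a\ge0,\ s\ge0. \tag{3}$$

With a convexity constraint there are two examples, both with $a=2$:

$$(P,c)\ \text{ and }\ (-P,\,2\tau-c); \tag{4}$$

$$(P,c)\ \text{ and }\ (-P,\,c),\quad\text{provided }c\le\tau. \tag{5}$$

At a feasible basis with $z>\tau$, relation (3) gives

$$y_j+y_j'=a\lambda,\qquad\delta_j+\delta_j'=-(ag+s)\le0. \tag{6}$$

Suppose $\delta_j>0$. Then $|\delta_j'|=\delta_j+ag+s$, and $\beta_j<0<\beta_j'$. For $i\in B$, equations (2) and (6) give

$$\beta_i'=\lambda_i-\frac{g(a\lambda_i-y_{ij})}{\delta_j+ag+s}=\frac{\delta_j\beta_i+s\lambda_i}{\delta_j+ag+s}.$$

Thus $\beta_i'$ can be negative only if $\beta_i$ is negative. This proves:

**Lemma 1.** *At a feasible basis with $z>\tau$, suppose a column has reduced cost $\delta>0$ and index $I$. Then a mirror image of it has reduced cost $\delta'\le-\delta$ and index $I'\le I-1$.*

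## Estimating the Probability of Lasting $t$ Iterations

Throughout, put $\eta=1/d^2$. We use two inequalities of Hoeffding [13].

* **(H1)** If $Y$ lies in an interval of length $L$, then $\mathbb E\,e^{x(Y-\mathbb EY)}\le e^{x^2L^2/8}$ for every real $x$.
* **(H2)** A sum of at most $N$ independent variables with values in $[-1,1]$ falls $x\ge0$ or more below its mean with probability at most $e^{-x^2/(2N)}$.

Consider a finite directed graph in which each edge has a weight $F(E)>0$ and an index $I(E)\in[0,d]$. A walk starts at a given vertex and stops when it reaches a terminal vertex. At any other vertex it chooses an outgoing edge with probability proportional to $F$. Suppose that every nonterminal vertex has an outgoing edge and satisfies

$$\sum_{\rm in}Fe^{-\eta I}\ \le\ e^{-\eta/2}\sum_{\rm out}Fe^{-\eta I}. \tag{7}$$

Let $T$ be the number of steps, and let $p_t(E)$ be the probability that step $t$ uses $E$. Put

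$$\Psi_t=\sum_E p_t(E)^2\,e^{\eta I(E)}/F(E).$$

Fix a nonterminal vertex. Write $q=\sum_{\rm in}p_t$ and $Z=\sum_{\rm out}F$. Its outgoing edges have $p_{t+1}=qF/Z$, so their contribution to $\Psi_{t+1}$ is

$$\frac{q^2}{Z^2}\sum_{\rm out}Fe^{\eta I}.$$

By the Cauchy–Schwarz inequality and (7),

$$q^2\le\Big(\sum_{\rm in}p_t^2e^{\eta I}/F\Big)\,e^{-\eta/2}\sum_{\rm out}Fe^{-\eta I}.$$

Applying (H1) twice to the distribution $F/Z$ gives

$$\frac1{Z^2}\Big(\sum_{\rm out}Fe^{\eta I}\Big)\Big(\sum_{\rm out}Fe^{-\eta I}\Big)\le e^{\eta^2d^2/4}=e^{\eta/4}.$$

The contribution of the outgoing edges to $\Psi_{t+1}$ is therefore at most $e^{-\eta/4}$ times that of the incoming edges to $\Psi_t$. Summing over the nonterminal vertices yields

$$\Psi_{t+1}\le e^{-\eta/4}\Psi_t .$$

At the start, $\Psi_1\le e^{\eta d}/\min F\le e/\min F$. Another use of Cauchy–Schwarz gives

$$\Pr(T\ge t)^2=\Big(\sum_Ep_t(E)\Big)^2\le\Psi_t\sum_EF(E).$$

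We obtain:

**Lemma 2.** *Assume (7), and let $R=\sum F/\min F$. From every starting vertex,*

$$\Pr(T\ge t)\le\sqrt{eR}\;e^{-(t-1)/(8d^2)},\qquad\mathbb E\,T\le4d^2\log R+13d^2 .$$

The second bound follows from the first, because $\sum_{t\ge1}\min(1,Qe^{-(t-1)/x})\le1+x(1+\log Q)$ for $Q\ge1$ and $x>0$.

## Assumptions About the Columns

Call a set $J$ of $N$ columns *balanced at level $\tau$* if the program is generated as follows. The columns outside $J$ are fixed. For each $j\in J$, a pair of mirror images at level $\tau$ is fixed, and an independent fair coin decides which member of the pair becomes column $j$. Symmetric distributions reduce to this model by conditioning on the pairs.

We also require that at every feasible basis with $z>\tau$, each nonbasic pair has an eligible member. By (6), this is automatic when $a>0$, and so it holds for (4) and (5). When $a=0$, it holds provided the reduced cost is not zero.

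Put

$$N_0=1350\,d^5\log n,$$

and assume $N\ge N_0$.

Fix a set $B$ of $d$ column numbers and condition on the coins of its members. Suppose it is a feasible basis with $z>\tau$. For $j\in J\setminus B$ define

$$u_j=\mathbf 1[\delta_j>0]\,e^{-\eta I(B\cup j)},\qquad v_j=\mathbf 1[\delta_j<0]\,e^{-\eta I(B\cup j)},\qquad W_j=e^{-\eta/2}v_j-u_j .$$

The $W_j$ are independent and lie in $[-1,1]$. Lemma 1 gives $\mathbb Eu_j\le e^{-\eta}\,\mathbb Ev_j$. One member of the pair is eligible, so $\mathbb Ev_j\ge\frac12e^{-\eta d}$. Since $\eta\le\frac14$ and $\eta d\le\frac12$,

$$\mathbb EW_j\ge(e^{-\eta/2}-e^{-\eta})\,\tfrac12e^{-\eta d}\ge\tfrac14e^{-3/4}\eta\ge\eta/9 . \tag{8}$$

There are at least $N-d\ge0.9N$ terms, so their sum has mean at least $\eta N/10$. By (H2), the sum is less than $\eta N/30$ with probability at most

$$e^{-\eta^2N/450}\le n^{-3d}.$$

There are at most $n^d$ sets $B$. Hence:

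**Lemma 3.** *Let $J$ be balanced at level $\tau$, with $N\ge N_0$. With probability at least $1-n^{-2d}$, every feasible basis with $z>\tau$ satisfies*

$$\sum_{j\in J\setminus B}u_j+\frac N{30d^2}\ \le\ e^{-\eta/2}\sum_{j\in J\setminus B}v_j. \tag{9}$$

## Expected Number of Iterations

The spare term in (9) lets us admit some columns about which nothing is assumed.

**Theorem 1.** *Let $J$ be balanced at level $\tau$, with $|J|=N\ge N_0$. With probability at least $1-n^{-2d}$, the program has the following property.*

*Let $H$ be any set of at most $N/(30d^2)$ columns. Start from any feasible basis contained in $J\cup H$. At each basis $B$ with $z>\tau$, choose uniformly among the eligible columns of a list $L(B)$ with $J\subseteq L(B)\subseteq J\cup H$. Then the method reaches $z\le\tau$ or finds an unbounded ray, and*

$$\mathbb E\,\mathrm{ITER}\le7d^3\log n .$$

*The same bound holds for the expectation over both the data and the pricing, with steps counted until $z\le\tau$ or the method stops. The start, $H$ and the lists may depend on the data.*

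*Proof.* Assume (9). Form the graph of all steps the rule can take from bases in $J\cup H$ with $z>\tau$. Bases with $z\le\tau$ are terminal, and we attach a terminal vertex to each outgoing ray. Put $F=1$.

At a nonterminal basis, the incoming edges due to columns of $J$ contribute at most $\sum u_j$ to the left side of (7). Those due to $H$ contribute at most $|H|$. The outgoing sum is at least $\sum v_j$, which is positive by (9). Thus (9) implies (7).

There are at most $n^{d+1}$ edges. Lemma 2 bounds the expected number of steps by

$$4d^2(d+1)\log n+13d^2\le7d^3\log n-1,$$

where we used $d\ge2$ and $\log n\ge10$. The data for which (9) fails add at most $n^{-2d}n^d\le1$ to the overall expectation. ∎

Since $N/(30d^2)\ge d$, we may always take $H$ to be the starting basis. Every feasible start is therefore allowed.

In the next three cases the rule is ordinary Random-Edge, with all columns priced.

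**Corollary.** *Suppose the structural columns are independent and number at least $N_0$. Here $n$ includes the $d$ artificial columns when these are used.*

*(a) With a convexity constraint, suppose each $P_j$ is distributed like $-P_j$. Then Phase I takes at most $7d^3\log n$ expected steps. It ends with a feasible solution with probability at least $1-n^{-2d}$.*

*(b) With a convexity constraint, suppose each $(P_j,c_j)$ is symmetrically distributed about $(0,\tau)$. With probability at least $1-n^{-2d}$, Phase II reaches $z\le\tau$ from every feasible basis in at most $7d^3\log n$ expected steps.*

*(c) Without a convexity constraint, suppose $b\ne0$ is fixed and each $(A_j,c_j)$ has a density symmetric about the origin. Then the two-phase method terminates in at most $14d^3\log n$ expected steps.*

*Proof.* (a) In Phase I the structural columns have cost $0$ and the artificial columns have cost $1$. Take $\tau=0$, use the pairs (5), and let $H$ be the artificial basis. Phase I ends when $z=0$.

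(b) Use the pairs (4), with $H$ empty.

(c) Pair each column with its negative, so that $a=s=0$. In Phase I take $\tau=0$. A basis with $z>0$ has a nonzero price vector, so almost surely no nonbasic structural column has zero reduced cost. Almost surely, too, $b$ is not spanned by fewer than $d$ structural columns. A basis with $z=0$ is therefore a start for Phase II.

In Phase II the nonbasic reduced costs are again nonzero almost surely. Given the pairs, take $\tau$ below the value of every basis under every outcome of the coins. Apply Theorem 1 to each phase. ∎

Case (c) includes independent standard Gaussian data. With this many columns such a program is unbounded with high probability, and Phase II ends by finding a ray. A convexity constraint keeps the program bounded, and we now return to that case.

## Continuing Phase II Below the Center

A solution of value less than $z$ must use a column with $c_j<z$. This suggests the following rule, which needs neither a target nor a memory:

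> Choose uniformly among the eligible columns whose cost $c_j$ is less than the current value $z$.

Let $\nu$ be the number of columns with $c_j<z$.

**Theorem 2.** *Consider a program with a convexity constraint. Suppose the columns are independent and each $(P_j,c_j)$ is distributed like $(-P_j,c_j)$. With probability at least $1-n^{1-2d}$, the rule above reaches $\nu\le2N_0$ from every feasible basis, with*

$$\mathbb E\,\mathrm{ITER}\le420\,d^5\log^2n .$$

*Proof.* Condition on the pairs $\{(P_j,c_j),(-P_j,c_j)\}$, and number the columns so that $c_1\le\dots\le c_n$. For each $N\ge N_0$, after conditioning also on the other coins, the set $\{1,\dots,N\}$ is balanced at level $c_N$ by (5). With probability at least $1-n^{1-2d}$, inequality (9) holds for all these $N$ at once. Assume that it does.

Suppose the current basis $B$ has $\nu>2N_0$. Put

$$N=\Big\lceil\nu\Big(1-\frac1{60d^2}\Big)\Big\rceil,\qquad\tau=c_N,\qquad J=\{1,\dots,N\},\qquad H=\{N+1,\dots,\nu\}\cup B .$$

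Then $N\ge0.99\nu\ge N_0$, and

$$|H|\le\frac\nu{60d^2}+d\le\frac N{30d^2}.$$

As long as $z>\tau$, the list of columns cheaper than $z$ contains $J$ and is contained in $J\cup H$. By Theorem 1, the method reaches $z\le\tau$ in at most $7d^3\log n$ expected steps. At that point at most $N-1$ columns are cheaper than $z$.

Each such round multiplies $\nu$ by less than $1-1/(60d^2)$. At most $60d^2\log n$ rounds are needed. ∎

Let $c_{(N)}$ denote the $N$-th smallest cost. One can instead price only the $N$ cheapest columns from the outset, for any $N\ge N_0$. Under the same assumptions, Theorem 1 then gives $z\le c_{(N)}$ in $7d^3\log n$ expected steps.

Since $\min z\ge c_{(1)}$, a basis with $z\le c_{(N)}$ has error

$$z-\min z\le c_{(N)}-c_{(1)} .$$

If at least $N$ columns tie for the least cost, that basis is optimal. If the costs are uniform on $[0,1]$, the right side has expectation less than $N/n$.

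## The Ball and Other Convex Bodies

Dantzig's example is the uniform distribution on the unit ball of $\mathbb R^d$ centered at $(0,1)$. It satisfies the assumptions of Corollary (a), Corollary (b) and Theorem 2 once there are enough columns. Theorem 2 ends with $z\le c_{(N)}$ for $N=\lfloor2N_0\rfloor+1$. We estimate the remaining error when $n\ge4^d\,dN$.

Let $G$ be the distribution function of the cost. Its density is proportional to $(x(2-x))^{m/2}$. On $(0,\frac12]$ this density divided by $x^{m/3}$ is increasing, and hence so is $G(x)/x^{m/3}$. The part of the ball below cost $\frac12$ contains a ball of radius $\frac14$, so $G(\frac12)\ge4^{-d}$.

By Markov's inequality and a union bound, with probability at least $1-2/d$,

$$G(c_{(N)})\le dN/n,\qquad G(c_{(1)})\ge1/(dn).$$

On this event $c_{(N)}\le\frac12$, and

$$\frac z{\min z}\le\frac{c_{(N)}}{c_{(1)}}\le(d^2N)^{3/m}.$$

When $\log n$ is bounded by a polynomial in $m$, the last expression is $1+O((\log m)/m)$.

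For a convex body $C$ with no symmetry, the pricing list can supply the symmetry. Let $(0,\tau)$ be interior to $C$, and form the Macbeath region [14]

$$K=C\cap\big(2(0,\tau)-C\big).$$

If the columns are independent and uniform on $C$, those that fall in $K$ are balanced by (4). When there are at least $N_0$ of them, Theorem 1 applies to Random-Edge restricted to these columns. This rule requires knowledge of $C$.

## Pricing Weighted by the Reduced Cost

For $k\ge0$, let the *rule of order $k$* choose an eligible column with probability proportional to $|\delta_j|^k$. Order $0$ is Random-Edge. As $k\to\infty$, the choice concentrates on the most negative reduced cost. By (1), the rule chooses an edge with probability proportional to

$$F(E)=|\det M_E|^k .$$

This weight is the same at both ends of the edge, so Lemma 2 is available.

**Theorem 3.** *Let $J$ consist of $N$ columns $A_j=(P_j,1)$, with $b=(0,1)$ and with the $(P_j,c_j)$ independent and uniform on a compact convex set $K$ of positive dimension. Suppose either that $K$ is invariant under (4), or that $K$ lies in $\{c\le\tau\}$ and is invariant under (5). Let the other columns be fixed, and assume*

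$$N\ge2(8d)^{2k}N_0 .$$

*With probability at least $1-n^{-d}$, the rule of order $k$ restricted to $J$ reaches $z\le\tau$ or an unbounded ray from every feasible basis, with*

$$\mathbb E\,\mathrm{ITER}\le(7+32k)(d+1)\,d^3\log n .$$

*Proof.* **Small values of affine functions.** Let $\ell$ be affine, with $\max_K|\ell|=M>0$, and let $X$ be uniform on $K$. We claim that

$$\Pr(|\ell(X)|\le xM)\le4dx\qquad(x>0). \tag{10}$$

We may assume that $x<\frac12$ and that the event is possible. Then the range of $\ell$ on $K$ has length $L\ge M/2$. Over any level section, $K$ contains the two cones with apexes at a minimizer and a maximizer of $\ell$. The density of $\ell(X)$ is therefore at most $d/L$. This gives (10).

**Comparison of incoming and outgoing edges.** Fix a set $B$ and condition on its columns. Suppose it is a feasible basis with $z>\tau$. The reduced cost is an affine function on $K$, and $M=\max_K|\delta|$ is positive by (6). Define $u_j,v_j,W_j$ as before, with the additional factor $|\delta_j|^k/M^k$.

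Lemma 1 still gives $\mathbb Eu_j\le e^{-\eta}\mathbb Ev_j$, because $|\delta'|\ge\delta$ when $\delta>0$. By (6), the larger of $|\delta|$ and $|\delta'|$ is attained by an eligible member of the pair. By (10), it is at least $M/(8d)$ with probability at least $\frac12$. The calculation in (8) now gives

$$\mathbb EW_j\ge\eta(8d)^{-k}/18 .$$

By (H2),

$$\Pr\Big(\sum_{j\in J\setminus B}W_j\le0\Big)\le\exp\Big(-\frac{N(8d)^{-2k}}{720d^4}\Big)\le n^{-3d}.$$

Thus, except with probability $n^{-2d}$, the sum is positive at every feasible basis with $z>\tau$.

**Range of the weights.** Fix a set $E$ of $d+1$ column numbers, and put $S=E\setminus J$. Let $D_S$ be the largest value of $|\det M_E|$ as the columns of $E\cap J$ range over $K$. If $D_S=0$, then $E$ is never an edge. Otherwise reveal those columns one at a time. Let $D_i$ be the largest value still attainable after $i$ of them have been revealed, so that $D_0=D_S$.

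Place the columns after the $i$-th at positions where $D_{i-1}$ is attained. The determinant is then an affine function of the $i$-th column, with maximum absolute value $D_{i-1}$. By (10), conditionally on the earlier columns,

$$\Pr(D_i\le xD_{i-1})\le4dx,\qquad\text{and so}\qquad\mathbb E\,(D_{i-1}/D_i)^{1/2}\le4\sqrt d .$$

Markov's inequality gives

$$\Pr\big(|\det M_E|\le n^{-8d}D_S\big)\le n^{-4d}(16d)^{(d+1)/2}\le n^{-3d}.$$

Except with probability $n^{1-2d}$, no edge has so small a determinant. The two exceptional events together have probability at most $n^{-d}$. Assume that neither occurs.

**Counting steps.** Columns outside $J$ never enter. Divide the run into at most $d+1$ stages, in each of which $S=B\setminus J$ is constant. In the graph of one stage, a basis is terminal if it has lost a member of $S$ or has $z\le\tau$. Outgoing rays end at terminal vertices, as before.

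Every edge of this graph into a nonterminal basis is due to a column of $J$. Hence $\sum W_j>0$ and (1) give (7), and they also give an outgoing edge. The determinant bound gives

$$R\le n^{d+1}\,n^{8kd}.$$

By Lemma 2, a stage takes at most $(7+32k)d^3\log n$ expected steps. ∎

For the ball, Theorem 3 can be used in each of the three settings above. In Phase I, take $K$ to be the projection of the ball onto $c=0$. For the descent to the center, take $K$ to be the ball. For the $N$ cheapest columns, condition on all the other columns and take $K$ to be the cap below the least of their costs.

**TABLE: BOUNDS ON THE EXPECTED NUMBER OF ITERATIONS**

The first five rows assume at least $N_0=1350\,d^5\log n$ independent random columns. The targets are reached with the probabilities stated in the theorems.

| Distribution | Pricing | Target | Bound |
|---|---|---|---|
| $P_j$ symmetric | Random-Edge | End of Phase I | $7d^3\log n$ |
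| Symmetric about $(0,\tau)$ | Random-Edge | $z\le\tau$ | $7d^3\log n$ |
| Symmetric densities, no convexity constraint | Random-Edge | End of both phases | $14d^3\log n$ |
| $P_j$ symmetric given $c_j$ | Uniform among the $N\ge N_0$ cheapest | $z\le c_{(N)}$ | $7d^3\log n$ |
| $P_j$ symmetric given $c_j$ | Uniform among $c_j<z$ | $\nu\le2N_0$ | $420d^5\log^2n$ |
| As in Theorem 3, $N\ge2(8d)^{2k}N_0$ | Order $k$ on $J$ | $z\le\tau$ or a ray | $O((k+1)d^4\log n)$ |

## Acknowledgments

The problem and its column geometry are from Dantzig [8]. Conditioning on the data up to independent reflections is the device of the sign-invariant models [1, 2, 3, 18]. Inserting an exponential weight in a sum of squares, as in Lemma 2, follows Davies's method for heat kernels [9]. The contribution here is the index comparison of Lemma 1 and its use to obtain such a contraction along the simplex path.
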